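# Measuring the Invisible Hand without Its Signals: Sharp Limits for Geometric Mean Reversion

Claude

*Autonomous unpublished manuscript*

### (or, What It Costs Not to Know the Alpha)

**Abstract.** Halperin and Feldshteyn obtain a Geometric Mean Reversion (GMR) model of prices, in which market impact sets the mean reversion coefficient $\kappa$, and calibrate it with the market's signals taken as given. We determine how far this requirement can be relaxed for the one-dimensional model in continuous time. The data are $n$ independent price windows with known volatility $\sigma$ per window. The signal is hidden and exogenous, and its law is arbitrary apart from an exponential moment bound on its running integral.

With observed signals, $\kappa$ is estimated at rate $n^{-1/2}$. With hidden signals, the smallest detectable $\kappa$ is $\exp(-\sigma\sqrt{2\log n})$, up to a factor $O(\log^2 n)$. This is slower than every power of $n$. If $\kappa$ is known to lie in a sufficiently short fixed interval away from zero, the minimax rate is $n^{-1/2}\exp\big((\pi+o(1))\sqrt{\log n}/\sigma\big)$. The constant $\pi$ comes from the complex singularities of the logistic solution.

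## 1 Introduction

Halperin and Feldshteyn [1] model the market as one bounded-rational agent whose trades move prices. Inserting the agent's policy into the return equation, they arrive at dynamics whose one-dimensional continuous-time form is

$$dx_t=\kappa x_t\big(\theta(\mathbf z_t)-x_t\big)dt+\sigma x_t\,dW_t. \tag{1}$$

External signals $\mathbf z_t$ set the level $\theta$, and $\kappa$ is proportional to market impact. Thus $\kappa$ is the trace that the Invisible Hand leaves in prices.

Their calibration requires the modeler to supply $\mathbf z_t$, and they stress that the outcome depends on this choice. For Apple in 2010, their two illustrative sets of signals give $\kappa=0.7006$ and $\kappa=-0.0122$. They also warn against a regression that treats the signals as noise. Since a modeler rarely knows which signals the market follows, the natural improvement is a calibration that is valid for all exogenous signals.

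We find the best accuracy of such a calibration from $n$ independent windows, under the assumptions of Sect. 3.1.

| Task | Signals observed | Signals hidden |
|---|---|---|
| Smallest $\kappa$ distinguishable from $0$ | $n^{-1/2}$ | $e^{-\sigma\sqrt{2\log n}}$, up to a factor $O(\log^2 n)$ |
| Error on a short fixed interval in $(0,\infty)$ | $n^{-1/2}$ | $n^{-1/2}e^{(\pi+o(1))\sqrt{\log n}/\sigma}$ |

Each entry in the last column consists of a lower bound for all procedures and an explicit procedure that attains it.

### 1.1 Outline of the method

For the correct $\kappa$, the path $\log x_t+\kappa\int_0^t x$ is a Brownian motion plus an independent process. Its law is therefore a Gaussian convolution. We ask how nearly a wrong $\kappa$ can share this property.

Near $\kappa=0$, an identity between power series with positive coefficients gives two markets whose price laws almost coincide. At $\kappa>0$, the price is an analytic function of the shocks until their imaginary part reaches $\pi$. An error $\delta$ in $\kappa$ then leaves a trace of size about $\delta e^{-\pi\lambda}$ at frequency $\lambda$. A hidden signal can imitate this trace only while it stays below $e^{-\sigma^2\lambda^2/2}$. The proofs make both halves of this picture precise.

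### 1.2 Implications for calibration

Detecting mean reversion of size $\delta$ takes order $\delta^{-2}$ windows with the signals, and $\exp\big((1+o(1))\log^2(1/\delta)/(2\sigma^2)\big)$ windows without them. The modest data requirements claimed in [1] therefore do not survive the removal of the signals. On the other hand, the quadratic drift keeps the problem solvable. With a linear drift, a hidden signal can conceal mean reversion exactly (Sect. 3.4).

Sect. 2 reviews earlier work, and Sect. 3 sets up the model. Sect. 4 treats detection. Sects. 5 and 6 give the two bounds for estimation, and Sects. 7 and 8 conclude. Three lemmas are proved in the appendices.

## 2 Related work

### 2.1 Mean reversion and logistic diffusions

Summers [2] and Poterba and Summers [3] showed that standard tests have little power against slow mean reversion. Eq. (1) is also the stochastic logistic equation of ecology. Capitán, Megías and Sardón [4] study its identifiability with constant coefficients, and the effect of measurement noise. Our nuisance parameter is instead the whole law of a time-varying growth rate.

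### 2.2 Hidden effects in panels

Diffusions with finite-dimensional random effects are reviewed by Delattre [5]. In econometrics, functional differencing [6] and its approximate version [7] seek moment equations that are free of the hidden effects. Chamberlain [8] showed that a parameter of a binary panel can be identified and yet have zero information. Here the hidden effect is an entire path, and our estimator uses moment inequalities. We know of no earlier minimax rate for Eq. (1) with hidden signals.

### 2.3 Deconvolution and complex analysis

Butucea and Matias [9] estimate a noise level from the decay of a characteristic function, at logarithmic rates. Our estimator borrows this use of high frequencies. Butucea and Taupin [10] give upper bounds for errors-in-variables regression in terms of the smoothness of the regression function. Hermite perturbations of Gaussian mixing laws appear in [11, 12].

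Our lower bounds use Le Cam's two-point method and standard facts on Wiener chaos [13]. Appendix C adapts the overconvergence argument of Ostrowski and Pólya, by which long gaps in a power series are incompatible with an isolated singularity.

## 3 A market with hidden signals

### 3.1 Dynamics and data

We choose units in which a window is $[0,1]$ and $x_0=1$. For a window of length $T$, our $\sigma$ and $\kappa$ stand for $\sigma\sqrt T$ and $\kappa x_0T$. Put

$$a_t=\kappa\theta(\mathbf z_t)-\sigma^2/2,\qquad A_t=\int_0^ta,\qquad X=\log x,\qquad S_t=\int_0^tx .$$

Eq. (1) becomes $X+\kappa S=B$, where $B=A+\sigma W$. Its solution is

$$x_t=\frac{e^{B_t}}{I_t},\qquad I_t=1+\kappa\int_0^te^{B}=e^{\kappa S_t}. \tag{2}$$

We regard $a$ as the signal, so that $\kappa=0$ is the log-normal model with signals of [1]. For a trial value $k\ge0$, write $Y^k=X+kS$.

Fix $\sigma>0$ and $M>1$, and let $\|\cdot\|$ be the supremum norm. The signal is independent of $W$, and the law $\nu$ of $A$ belongs to

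$$\mathcal N=\big\{\nu:\ a\in L^2[0,1]\text{ a.s.},\ \ \mathbb E e^{\|A\|}\le M\big\}.$$

Any Gaussian Ornstein–Uhlenbeck signal, as used in [1], belongs to this class for suitable $M$. We observe $n$ independent paths from the resulting price law $P_{\kappa,\nu}$. Eq. (2) also defines this law when $A$ is merely continuous.

Constants $C$ may depend on fixed parameters, but never on $n$, on the small gap $\delta$, or on $\nu\in\mathcal N$.

### 3.2 Likelihood functions

Let $\mathbb W_\sigma$ be the law of $\sigma W$. Under it, Itô's formula gives $\int_0^1 x\,dX=x_1-1-\sigma^2S_1/2$. By Girsanov's theorem, the law of $X$ with coefficient $k$ and no signal has $\mathbb W_\sigma$-density

$$\Lambda^\sigma_k(X)=\exp\Big(-\frac{k(x_1-1)}{\sigma^2}+\frac{kS_1}2-\frac{k^2}{2\sigma^2}\int_0^1x^2\Big). \tag{3}$$

The map $X\mapsto Y^k$ is a bijection. Hence, if $B$ has $\mathbb W_\sigma$-density $F$, then $X$ has density $\Lambda_k^\sigma(X)F(Y^k)$.

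### 3.3 Complex shocks

Let $B$ be a complex path with $B_0=0$ whose imaginary part stays in an interval of length $r<\pi$. Then $1$ and all the $e^{B_t}$ lie in one sector of opening $r$. So Eq. (2) is holomorphic in $B$, and

$$|I_t|\ge\cos(r/2),\qquad |x_t|\le \frac{e^{\operatorname{Re}B_t}}{\cos(r/2)}. \tag{4}$$

### 3.4 Two benchmarks

If $A$ is observed, the estimator $\sum(A_1-X_1)/\sum S_1$, with sums over windows, has error $-\sigma\sum W_1/\sum S_1=O_P(n^{-1/2})$.

Suppose instead that the drift is linear, so that $X+\kappa\int X=B$. Take $a_t=\sigma\sqrt\kappa\,Z+\sigma\kappa W'_t$, with an independent standard normal $Z$ and Brownian motion $W'$. Comparing covariances shows that $B$ has the law of $\sigma(W+\kappa\int W)$. Thus $X$ has law $\mathbb W_\sigma$ for every $\kappa$.

## 4 Detecting the Invisible Hand

### 4.1 Positive forms

A *positive form of degree $j$* is an integral of $\exp(X_{t_1}+\dots+X_{t_j})$ against a finite positive measure on $[0,1]^j$. Products of positive forms are positive forms. A form $F_j$ of degree $j$ satisfies $0\le F_j(X)\le F_j(0)\|x\|^j$.

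Let $h=\sum_i\mathbf 1_{[0,t_i]}$. By the Cameron–Martin formula, the measure $\exp(\sum_i X_{t_i})\,\mathbb W_\sigma$ is $\exp(\sigma^2\int h^2/2)$ times the law of $\sigma W+\sigma^2\int h$. Therefore $F_j\mathbb W_\sigma$ is an unnormalized law of $A+\sigma W$ with an independent signal. It has $\|A\|\le\sigma^2j$ and total mass at most $F_j(0)e^{\sigma^2j^2/2}$.

Define

$$F(z;Y)=\exp\Big(\frac{ze^{Y_1}}{\sigma^2}+\frac{z^2}{2\sigma^2}\int_0^1e^{2Y}\Big)=\sum_jz^jF_j(Y),\qquad \tilde\Lambda_z=e^{-z/\sigma^2}\Lambda_z^\sigma .$$

This choice cancels the negative terms in Eq. (3):

$$\tilde\Lambda_z(X)F(z;X+zS)=\exp\Big(\frac{zS_1}2+\frac{zx_1(e^{zS_1}-1)}{\sigma^2}+\frac{z^2}{2\sigma^2}\int_0^1x_t^2(e^{2zS_t}-1)\,dt\Big)=\sum_jz^jG_j(X). \tag{5}$$

Both $F_j$ and $G_j$ are positive forms of degree $j$. Evaluating at $z=1$ and the zero path shows that $\sum_j(F_j(0)+G_j(0))<\infty$.

Formally, Eq. (5) equates a market with coefficient $z$ to a market with coefficient zero. To obtain probability laws, we truncate the series.

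### 4.2 Two almost identical markets

Let $\delta>0$ be small, $L=\log(1/\delta)$ and $N=\lfloor L/\sigma^2\rfloor$. Set

$$\mu_0=\sum_{j\le N}\delta^jG_j(X)\,\mathbb W_\sigma,\qquad \mu_1=\tilde\Lambda_\delta(X)\sum_{j\le N}\delta^jF_j(Y^\delta)\,\mathbb W_\sigma .$$

After normalization, these are price laws $P_{0,\nu_0}$ and $P_{\delta,\nu_1}$.

In either unnormalized signal law, degree zero has mass one, and degree $j\le N$ has mass at most $C\delta^je^{\sigma^2j^2/2}\le C\delta^{j/2}$. Hence

$$\mathbb Ee^{\|A\|}\le1+C\sum_{j\ge1}\delta^{j/2}e^{\sigma^2j},$$

and $\nu_0,\nu_1\in\mathcal N$ for small $\delta$.

To compare the two measures, consider

$$D(z)=\tilde\Lambda_z(X)\sum_{j\le N}z^jF_j(X+zS)-\sum_{j\le N}z^jG_j(X).$$

By Eq. (5), this entire function is $O(z^{N+1})$ at zero. For $|z|\le1/\|x\|$ we have $\|zS\|\le1$, so $|D(z)|\le C$ uniformly in $N$ and $X$. Schwarz's lemma gives

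$$|D(\delta)|\le C(\delta\|x\|)^N\quad\text{on }\{\delta\|x\|\le1\}.$$

On the complementary event, the density of $\mu_0$ is at most $C(\delta\|x\|)^N$. Since $x\le e^{Y^\delta}$, the density of $\mu_1$ there is at most $C\Lambda^\sigma_\delta\,(\delta\|e^{Y^\delta}\|)^N$. Under $\Lambda^\sigma_\delta\mathbb W_\sigma$, the path $Y^\delta$ has law $\mathbb W_\sigma$. The reflection principle therefore yields

$$\|\mu_0-\mu_1\|_{TV}\le C\delta^N\,\mathbb Ee^{N\sigma\max W}\le C\delta^Ne^{\sigma^2N^2/2}\le Ce^{-L^2/(2\sigma^2)}.$$

As $\mu_0$ has mass at least one,

$$\|P_{0,\nu_0}-P_{\delta,\nu_1}\|_{TV}\le C\exp\Big(-\frac{\log^2(1/\delta)}{2\sigma^2}\Big). \tag{6}$$

Put $\delta_n^\star=\exp(-\sigma\sqrt{2\log n})$. For $\delta\le\delta_n^\star/2$, the right side of Eq. (6) is $o(1/n)$. The laws of the two samples then merge in total variation.

### 4.3 A matching test

Let $S^{\max}$ be the largest value of $S_1$ in the sample. We reject $\kappa=0$ when $S^{\max}\le3/(\delta_n^\star\log n)$.

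Suppose $\kappa=0$, and let $u=\sqrt{2\log n}-1$. The events

$$\|A\|\le\log 2M,\qquad \min_t(W_t-tW_1)\ge-1,\qquad W_1\ge u$$

are independent. The first two have probabilities bounded below, and $n\mathbb P(W_1\ge u)\to\infty$. With probability tending to one, some window satisfies all three. In that window,

$$S_1\ge \frac{e^{\sigma u}}{Cu}\ge\frac1{C\delta_n^\star\sqrt{\log n}},$$

so the test does not reject for large $n$.

Now suppose $\kappa\ge\delta=\delta_n^\star\log^2n$. The quantity $S_1=\kappa^{-1}\log(1+\kappa\int_0^1 e^B)$ decreases in $\kappa$, so $S_1\le(1+\|B\|)/\delta$ once $\delta\le1$. Since $\mathbb Ee^{\|B\|}\le C$, all windows have $\|B\|\le2\log n$ with probability $1-O(1/n)$. The test then rejects. We have proved our first main result.

**Theorem 1 (detection).** *In the model of Sect. 3.1, consider testing $\kappa=0$ against $\kappa\ge\delta_n$, with $\nu\in\mathcal N$ unknown.*

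*(a) If $0<\delta_n\le\delta_n^\star/2$, the two worst-case error probabilities of any test sum to at least $1-o(1)$.*

*(b) If $\delta_n\ge\delta_n^\star\log^2n$, both error probabilities of the test above tend to zero uniformly.*

In particular, no estimator has a uniform polynomial rate on an interval $[0,\kappa_+]$.

## 5 A lower bound at every value of $\kappa$

Fix $\kappa\ge0$, $\varepsilon\in(0,1/4)$ and $r\in(2,\pi)$. We construct signal laws $\nu_0,\nu_1$ for which $P_{\kappa+\delta,\nu_0}$ is very close to $P_{\kappa,\nu_1}$. We use the Hellinger distance $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. At first $A$ will only be continuous. Sect. 5.4 converts the signals to step functions.

### 5.1 Reference signal

Split $[0,1]$ into $m$ equal cells. We describe a path $B$ by its scaled increments and its remainder:

$$y_i(B)=\sqrt m\,(B_{i/m}-B_{(i-1)/m}),\qquad \beta=B-\text{its piecewise linear interpolant}.$$

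The interpolant has total variation at most $|y|$, the Euclidean norm. For $\sigma W$, the vector $y$ has the $N(0,\sigma^2I)$ density $\varphi_\sigma$, and the remainder consists of independent Brownian bridges.

Under $\nu_0$, the path $A$ has independent coordinates $(\xi,\alpha)$. The vector $\xi$ has density $\varpi(\xi)\propto e^{-Q|\xi|}$, and $\alpha$ is distributed as the remainder of $\sigma W$. We choose the constants in this order:

- $q=4/\varepsilon$;
- $m\ge2\pi^2e^2\log(2q)/\varepsilon$, so large that $\mathbb Ee^{\|\alpha\|}<\sqrt M$;
- $Q>4q$, so large that $\mathbb Ee^{|\xi|}<\sqrt M$.

Then $\mathbb Ee^{\|A\|}<M$.

Put $\tau=\sqrt2\,\sigma$. The coordinates $(y,\beta)$ of $B$ have law $p(y)dy\otimes\gamma$, where $p=\varpi*\varphi_\sigma$ and $\gamma$ is the law of the remainder of $\tau W$. Directly from the convolution,

$$p(y)\asymp e^{-Q|y|},\qquad |p(y+v+i\eta)|\le e^{Q|v|+|\eta|^2/(2\sigma^2)}p(y) \tag{7}$$

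for real $y,v,\eta$. By Cauchy's estimates, $\nabla\log p$ and $\nabla^2\log p$ are bounded on $\mathbb R^m$.

### 5.2 The score and its analytic extension

The log-density of $P_{k,\nu_0}$ with respect to $\mathbb W_\tau$ is

$$\ell_k=\log\Lambda_k^\tau(X)+\log(p/\varphi_\tau)\big(y(Y^k)\big).$$

Its derivative at $k=\kappa$ is

$$\psi=-\frac{x_1-1}{\tau^2}+\frac{S_1}2-\frac\kappa{\tau^2}\int_0^1x^2+\Big(\nabla\log p(y)+\frac y{\tau^2}\Big)\cdot y(S).$$

We have $|y(S)|\le\|x\|\le e^{\|Y^k\|}$. For $k\in[\kappa,\kappa+1]$, both $|\ell_k'|$ and $|\ell_k''|$ are therefore at most $Ce^{3|y|+2\|\beta\|}$, in the coordinates of $Y^k$. Under $P_{k,\nu_0}$ these coordinates have law $p\otimes\gamma$, and $Q>12$. Thus

$$\partial_k^2e^{\ell_k/2}=\big(\ell_k''/2+(\ell_k')^2/4\big)e^{\ell_k/2}$$

is bounded in $L^2(\mathbb W_\tau)$. Taylor's formula gives, with norms under $P_{\kappa,\nu_0}$,

$$\big\|e^{(\ell_{\kappa+\delta}-\ell_\kappa)/2}-1-\delta\psi/2\big\|_2\le C\delta^2,\qquad \|\psi\|_4\le C,\qquad\mathbb E\psi=0. \tag{8}$$

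View $d=p\psi$ as a function of $(y,\beta)$. By Eqs. (4) and (7), it extends holomorphically, and

$$|d(y+i\eta,\beta+\zeta)|\le Ce^{-(Q-3)|y|+2\|\beta\|}. \tag{9}$$

This holds when $|\eta|\le r$ and $\zeta=0$. It also holds when $\eta=0$ and $\zeta$ is a complex remainder with $\|\zeta\|\le1$.

### 5.3 Moving the score into the signal

We seek a function $U$ of the signal with $\mathbb E[U\mid B]\approx\psi$. Define a frequency $\Omega$ and a degree $K$ by

$$\frac{\sigma^2\Omega^2}2=(1-3\varepsilon)\log\frac1\delta,\qquad K=\Big\lceil\frac{\varepsilon\sigma^2\Omega^2}{\log 2q}\Big\rceil .$$

**The bridge variables.** Let $\Pi_K$ project $L^2(\gamma)$ onto Wiener chaos of degree at most $K$. Appendix A proves the following.

**Lemma 1.** *Suppose that $f$ is real on real paths and holomorphic on a neighborhood of $\{\beta+\zeta:\beta\text{ real},\ \|\zeta\|\le1\}$, with $|f(\beta+\zeta)|\le e^{2\|\beta\|}$ on this set. Then, for large $K$,*

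$$\|f-\Pi_Kf\|_{L^2(\gamma)}\le C\exp\big(-\sqrt{mK}/(e\tau)\big).$$

Set $d_K=\Pi_Kd$. Our choice of $m$ and Eq. (9) give

$$\|(d-d_K)(y,\cdot)\|_{L^2(\gamma)}\le Ce^{-\pi\Omega}e^{-(Q-3)|y|}. \tag{10}$$

**The increments.** Let $\hat d_K$ be the $L^2(\gamma)$-valued Fourier transform of $d_K$ in $y$. Shifting the contour by an imaginary vector of length $r$ gives

$$\|\hat d_K(\omega+i\eta)\|_{L^2(\gamma)}\le Ce^{-r|\omega|}\qquad(|\eta|\le Q-4).$$

Choose $b>0$ with $(1-\sigma^2b^2)^{-1}=1+\varepsilon$, and let $\Phi=\mathbf 1_{\{|\omega|\le\Omega\}}*\varphi_b$. This cutoff is entire. For $|\eta|\le Q$, it satisfies

$$|\Phi(\omega+i\eta)|\le C\Phi(\omega),\qquad|1-\Phi(\omega+i\eta)|\le C(1-\Phi(\omega)).$$

Gaussian integration gives

$$\int\Phi\,e^{\sigma^2|\omega|^2/2}d\omega\le C\Omega^me^{(1+\varepsilon)\sigma^2\Omega^2/2},\qquad\int(1-\Phi)e^{-r|\omega|}d\omega\le C\Omega^me^{-r\Omega}.$$

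Define the real function $u$ by $\hat u=\Phi\,e^{\sigma^2\omega\cdot\omega/2}\hat d_K$. Shifting the inversion contour by an imaginary vector of length $Q-4$, we obtain

$$\|u(y,\cdot)\|_{L^2(\gamma)}\le C\Omega^me^{(1+\varepsilon)\sigma^2\Omega^2/2}e^{-(Q-4)|y|}, \tag{11}$$

$$\|(d_K-\varphi_\sigma*u)(y,\cdot)\|_{L^2(\gamma)}\le C\Omega^me^{-r\Omega}e^{-(Q-4)|y|}. \tag{12}$$

**Combining the two.** Let $u_j$ be the chaos components of $u$, and put

$$U=\frac1{\varpi(\xi)}\sum_{j\le K}2^{j/2}u_j(\xi,\sqrt2\,\alpha).$$

Both $\sqrt2\alpha$ and $\beta$ have law $\gamma$, with correlation $2^{-1/2}$. By Mehler's formula, conditioning on $\beta$ multiplies degree $j$ by $2^{-j/2}$. Hence $\mathbb E[U\mid B]=(\varphi_\sigma*u)/p$. Since $Q>8$, Eqs. (10) and (12) imply

$$\|\mathbb E[U\mid B]-\psi\|_2\le C\Omega^me^{-r\Omega}. \tag{13}$$

Gaussian hypercontractivity states that $\|f\|_q\le(q-1)^{K/2}\|f\|_2$ for $f$ of degree at most $K$ [13]. Together with Eq. (11) and $Q>4q$, it gives, for small $\delta$,

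$$\|\delta U\|_q\le C\delta\,\Omega^me^{(1+2\varepsilon)\sigma^2\Omega^2/2}=C\Omega^m\delta^{\varepsilon+6\varepsilon^2}\le\delta^\varepsilon. \tag{14}$$

### 5.4 The alternative market

Let $V$ be $\delta U\mathbf 1_{\{|\delta U|\le1/4\}}$ minus its mean, and set $\nu_1=(1+V)\nu_0$. Since $|V|\le1/2$, this is a probability law. Since $V\to0$ in probability, it satisfies $\mathbb Ee^{\|A\|}<M$ for small $\delta$.

By Eq. (14), the discarded part of $\delta U$ has second moment at most $4^{q-2}\delta^4$. Centering does not increase an $L^2$ norm, so Eq. (13) gives

$$\|\mathbb E[V\mid B]-\delta\psi\|_2\le C\delta\,\Omega^me^{-r\Omega}+C\delta^2.$$

The likelihood ratio of $P_{\kappa,\nu_1}$ to $P_{\kappa,\nu_0}$ is $1+\mathbb E[V\mid B]$. For $v\ge-1/2$ and real $w$, we have $|\sqrt{1+v}-1-w/2|\le|v-w|+3w^2$. Taking $w=\delta\psi$ and using Eq. (8), we conclude that

$$H(P_{\kappa+\delta,\nu_0},P_{\kappa,\nu_1})\le C\delta\,\Omega^me^{-r\Omega}+C\delta^2. \tag{15}$$

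Let $\nu_i^N$ be the law, under $\nu_i$, of the piecewise linear interpolant of $A$ on $N=m2^l$ cells. Interpolation does not increase $\|A\|$, so $\nu_i^N\in\mathcal N$. Appendix B proves the following.

**Lemma 2.** $\ \limsup_{l\to\infty}H(P_{\kappa+\delta,\nu_0^N},P_{\kappa,\nu_1^N})\le H(P_{\kappa+\delta,\nu_0},P_{\kappa,\nu_1})$.

So Eq. (15) holds for a pair of laws in $\mathcal N$. Define

$$\rho_n(\Gamma)=n^{-1/2}\exp\big(\Gamma\sqrt{\log n}/\sigma\big).$$

Given $\Gamma<\pi$, choose $r$ and $\varepsilon$ with $r\sqrt{1-3\varepsilon}>\Gamma$, and take $\delta=2\rho_n(\Gamma)$. Then $\sigma\Omega\sim\sqrt{(1-3\varepsilon)\log n}$, and the right side of Eq. (15) is $o(n^{-1/2})$. The two samples merge in total variation, although their coefficients differ by $2\rho_n(\Gamma)$. This is our second main result.

**Theorem 2 (lower bound).** *In the model of Sect. 3.1, for every interval $\mathcal K\subset[0,\infty)$ of positive length and every $\Gamma<\pi$,*

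$$\liminf_{n\to\infty}\ \inf_{\hat\kappa}\ \sup_{\kappa\in\mathcal K,\ \nu\in\mathcal N}P_{\kappa,\nu}^{\otimes n}\big(|\hat\kappa-\kappa|\ge\rho_n(\Gamma)\big)\ge\frac12 .$$

## 6 An estimator that attains the bound

Fix $0<\kappa_-<\kappa_+$. All bounds in this section are uniform over $k,\kappa\in[\kappa_-,\kappa_+]$ and $\nu\in\mathcal N$.

### 6.1 Moment inequalities free of the signal

Fix $\varepsilon\in(0,1/4]$, and put $s=1-\varepsilon$ and $h_t=\min(t/s,1)$. Define the observable quantities

$$\Theta_k=\log\Big(k\int_s^1e^{Y^k}\Big),\qquad R_k=k\int_0^se^{Y^k-\Theta_kh},\qquad f_{k,\lambda}=\chi(R_k)\,e^{i\lambda\Theta_k}.$$

Here $\chi$ is smooth and nonincreasing, equals $1$ on $[0,c/2]$, and vanishes on $[c,\infty)$. The small constant $c=c(\varepsilon)$ is chosen in Appendix C.

Adding a multiple of $h$ to $Y^k$ shifts $\Theta_k$ by that multiple and leaves $R_k$ unchanged. Write $B=B^\circ+\sigma W_sh$, where $B^\circ$ is independent of $W_s$. At the true coefficient,

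$$\Theta_\kappa=\mu+\sigma W_s,\qquad\mu=\log\Big(\kappa\int_s^1e^{B^\circ}\Big).$$

Both $\bar B=B-\Theta_\kappa h$ and $R=R_\kappa$ depend only on $B^\circ$. Whatever the signal law, it follows that

$$|\mathbb Ef_{\kappa,\lambda}|\le e^{-\sigma^2s\lambda^2/2}. \tag{16}$$

### 6.2 Effect of a wrong coefficient

The first two $k$-derivatives of $\Theta_k$ are $1/k$ plus a weighted mean of $S_t$, and $-1/k^2$ plus a weighted variance of $S_t$. The same computation applies to $\log R_k$. It follows that

$$|\partial_k^2f_{k,\lambda}|\le C(1+\lambda^2)(1+S_1)^2.$$

Since $S_1\le C(1+\|B\|)$,

$$\mathbb Ef_{k,\lambda}=\mathbb Ef_{\kappa,\lambda}+(k-\kappa)\hat g(\lambda)+O\big((k-\kappa)^2(1+\lambda^2)\big), \tag{17}$$

where $\hat g(\lambda)=\mathbb E\,\partial_kf_{k,\lambda}|_{k=\kappa}$.

To compute $\hat g$, let $I_t(\theta)$ and $S_t(\theta)=\kappa^{-1}\log I_t(\theta)$ be given by Eq. (2) on the path $\bar B+\theta h$. Note that $I_1=I_s+e^\theta$. When $\Theta_\kappa=\theta$, the $k$-derivatives of $\Theta_k$ and $R_k$ at $\kappa$ are

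$$\dot\Theta(\theta)=\frac1\kappa+\kappa\int_s^1S_te^{\bar B_t}dt=\frac{I_1\log I_1-I_s\log I_s}{\kappa e^\theta}, \tag{18}$$

$$\dot R(\theta)=\frac R\kappa+\kappa\int_0^sS_te^{\bar B_t}dt-R_h\dot\Theta(\theta),\qquad R_h=\kappa\int_0^sh\,e^{\bar B}\in[0,R]. \tag{19}$$

Let $\varphi$ be the $N(0,\sigma^2s)$ density. Conditioning on $B^\circ$ and integrating by parts gives $\hat g(\lambda)=\int e^{i\lambda\theta}g(\theta)\,d\theta$, with

$$g(\theta)=\mathbb E\Big[\chi'(R)\dot R(\theta)\varphi(\theta-\mu)-\chi(R)\,\partial_\theta\big(\dot\Theta(\theta)\varphi(\theta-\mu)\big)\Big]. \tag{20}$$

When $R\le c$ and $|\operatorname{Im}\theta|\le\pi-c/2$, Eq. (4) shows that $S_t(\theta)$ is holomorphic and at most $C(1+|\theta|)$ in modulus. Also $\mathbb E|\mu|\le C$. A contour shift therefore gives

$$|\hat g(\lambda)|\le Ce^{-(\pi-c)|\lambda|}. \tag{21}$$

The term $I_1\log I_1$ has a branch point near $i\pi$, whose position depends on the path. Averaging over an unfavorable signal law might conceivably erase it. Appendix C shows that this cannot happen.

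**Lemma 3.** *For a suitable $c=c(\varepsilon)$ and all large $\Omega$, uniformly over $\kappa\in[\kappa_-,\kappa_+]$ and $\nu\in\mathcal N$,*

$$\max_{(1-\varepsilon)\Omega\le\lambda\le\Omega}|\hat g(\lambda)|\ge e^{-(\pi+\varepsilon)\Omega}.$$

### 6.3 The algorithm

Let $\mathcal K\subset[\kappa_-,\kappa_+]$ be a closed interval known to contain $\kappa$. Write $\bar f_{k,\lambda}$ for the sample mean, and let $u_n=n^{-1/2}\log n$. Say that $k\in\mathcal K$ is *$\varepsilon$-accepted* if

$$|\bar f_{k,\lambda}|\le e^{-\sigma^2s\lambda^2/2}+u_n\quad\text{for all }\lambda\in[0,\log n].$$

The estimator $\hat\kappa$ is the smallest $k$ that is both $\varepsilon$-accepted and $\tfrac14$-accepted. If there is none, set $\hat\kappa=\min\mathcal K$.

With probability tending to one uniformly, $|\bar f_{k,\lambda}-\mathbb Ef_{k,\lambda}|\le u_n$ for all these $k$ and $\lambda$. To see this, apply Hoeffding's inequality on a grid of mesh $1/n$. Between grid points, use the Lipschitz bound $C(1+\|B\|)\log n$ and Markov's inequality.

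On this event, $\kappa$ is accepted by Eq. (16). Suppose that $k$ is $\varepsilon$-accepted and $\delta=|k-\kappa|\ge n^{-1/2}$. Define $\Omega$ by

$$\sigma^2(1-\varepsilon)^3\Omega^2=2(1+\varepsilon)\log(1/\delta).$$

For small $\delta$ and large $n$, Lemma 3 and Eqs. (16) and (17) give

$$\delta e^{-(\pi+\varepsilon)\Omega}\le2u_n+2\delta^{1+\varepsilon}+C\delta^2(1+\Omega^2).$$

If $\delta$ is below a constant $\delta_0(\varepsilon)$, the last two terms sum to at most half the left side. Using $\delta\ge n^{-1/2}$ to bound $\Omega$, we get

$$\delta\le4u_ne^{(\pi+\varepsilon)\Omega}\le4(\log n)\,\rho_n(\Gamma_\varepsilon),\qquad\Gamma_\varepsilon=\frac{(\pi+\varepsilon)(1+\varepsilon)^{1/2}}{(1-\varepsilon)^{3/2}}. \tag{22}$$

Let $\mathcal K$ have length at most $\delta_0(1/4)$. Eq. (22) with $\varepsilon=1/4$ shows that $|\hat\kappa-\kappa|\to0$. For large $n$, Eq. (22) then applies with the chosen $\varepsilon$. Since $\Gamma_\varepsilon\to\pi$ as $\varepsilon\to0$, we have our third main result.

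**Theorem 3 (upper bound).** *In the model of Sect. 3.1, let $0<\kappa_-<\kappa_+$. There is $\delta_0>0$, depending only on $\sigma,M,\kappa_\pm$, with the following property. For every closed interval $\mathcal K\subset[\kappa_-,\kappa_+]$ of length at most $\delta_0$ and every $\Gamma>\pi$, the estimator above, with $\varepsilon$ small enough, satisfies*

$$\sup_{\kappa\in\mathcal K,\ \nu\in\mathcal N}P_{\kappa,\nu}^{\otimes n}\big(|\hat\kappa-\kappa|\ge\rho_n(\Gamma)\big)\to0 .$$

## 7 Discussion and future directions

### 7.1 Scope of the lower bounds

The setting favors the modeler: volatility is known, all windows share one $\kappa$, and paths are observed continuously. The lower bounds persist under discrete sampling or unknown volatility. They cover every method that uses prices alone, including variational and neural methods.

The signals behind Theorem 1 vanish with probability tending to one, and are otherwise monotone step functions. The signals behind Theorem 2 oscillate rapidly. Under a smoothness bound on $a$, Theorem 3 remains valid, but we have not shown that it remains optimal.

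### 7.2 Open questions

Theorem 3 is local. Its interval does not shrink with $n$, but we have not excluded that two distant positive coefficients produce the same price law. We also have not treated a single long record, or the discrete-time version of the model in [1]. All our bounds are asymptotic for fixed $\sigma$, and their constants may be large when $\sigma$ is small.

## 8 Summary

We studied the GMR model of [1] with independent windows and hidden exogenous signals obeying an exponential moment bound. Mean reversion can be detected down to $\exp(-\sigma\sqrt{2\log n})$, up to logarithmic factors, and no further. On short intervals away from zero, it can be estimated at the optimal rate $n^{-1/2}\exp\big((\pi+o(1))\sqrt{\log n}/\sigma\big)$. On no interval does a calibration that is valid for all these signals reach the parametric rate.

## Appendix A: Analytic functionals of short bridges

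We prove Lemma 1. Let $f_l$ be the chaos components of $f$, and let $D^jf$ be its $j$-th derivative. Cauchy's estimates put $f$ in every Gaussian Sobolev space. Let $Z=(\beta'+i\beta'')/\sqrt2$, where $\beta',\beta''$ are independent copies of $\beta$. We use two standard identities [13]:

$$\sum_{l\ge j}\frac{l!}{(l-j)!}\|f_l\|_2^2=\mathbb E\|D^jf\|_{HS}^2=\frac1{j!}\,\mathbb E\big|D^jf(\beta)[Z,\dots,Z]\big|^2 .$$

The Hilbert–Schmidt norm is taken over the Cameron–Martin space. The second identity is Wick's formula, in which only the $j!$ pairings of $Z$ with $\bar Z$ survive.

Cauchy's estimate for $t\mapsto f(\beta+tZ)$ on $|t|\le1/\|Z\|$ gives

$$|D^jf(\beta)[Z,\dots,Z]|\le j!\,e^{2\|\beta\|}\|Z\|^j.$$

The Brownian bridge tail bound gives $\mathbb P(\|\beta\|>t)\le2m\,e^{-2mt^2/\tau^2}$. By convexity,

$$\mathbb E\|Z\|^{2j}\le\mathbb E\|\beta\|^{2j}\le2m\,j!\,\big(\tau^2/(2m)\big)^j.$$

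For $j\le K/2$ and $l>K$, we have $l!/(l-j)!\ge(K/2)^j$. Consequently,

$$\|f-\Pi_Kf\|_2^2\le C\Big(\frac{j^2\tau^2}{mK}\Big)^j.$$

Take $j=\lfloor\sqrt{mK}/(e\tau)\rfloor$, which is at most $K/2$ for large $K$. ∎

## Appendix B: Passing to step signals

We prove Lemma 2. Let $k=\kappa+\delta$, draw $A$ from $\nu_0$, and let $A^N$ be its interpolant. Then $B^N=A^N+\sigma W$ agrees with $B$ on the grid and converges to it uniformly. The paths $X,x,S$ built from $B^N$ also converge uniformly; we suppress their superscript. Write $\Delta_i$ for the increment over cell $i$.

We show that the two likelihood ratios with respect to $P_{\kappa,\nu_0^N}$ converge in probability to those of Sect. 5. Fatou's lemma, applied to the Hellinger affinity, then proves the lemma.

The ratio for $P_{\kappa,\nu_1^N}$ is $1+\mathbb E[V\mid\text{grid values of }B]$. By martingale convergence, it tends to $1+\mathbb E[V\mid B]$.

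For the other ratio, note that $B^N$ has $\mathbb W_\sigma$-density

$$(p/\varphi_\tau)(y)\,(\sigma/\tau)^N\exp\Big(\tfrac12(\sigma^{-2}-\tau^{-2})N\sum_i(\Delta_iB)^2\Big).$$

By Sect. 3.2, the ratio for $P_{k,\nu_0^N}$ tends to $e^{\ell_k-\ell_\kappa}$ provided that

$$N\sum_i(\Delta_iS)^2-\int_0^1x^2\to0,\qquad N\sum_i\Delta_iX\,\Delta_iS-(x_1-1)\to0 .$$

The first limit is a Riemann sum.

For the second, let $\bar X$ be the interpolant of $X$. Since $N\Delta_iX\int_{\text{cell }i}e^{\bar X}=\Delta_ix$, the expression equals

$$\sum_iN\Delta_iX\int_{\text{cell }i}(e^X-e^{\bar X}).$$

Let $b_i$ be the bridge of $W$ on cell $i$, and let $\bar b_i$ be its average over that cell. On the cell, $X-\bar X=\sigma b_i+O(1/N)$, and $\Delta_iX=\Delta_iB+O(1/N)$. The paths $A$ and $W$ are almost surely $2/5$-Hölder. So the expression equals

$$\sigma\sum_ix_{(i-1)/N}\,\Delta_iB\;\bar b_i+O(N^{-1/5}),$$

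with an almost surely finite implied constant.

Each $\bar b_i$ is centered, has variance $1/(12N)$, and is independent of $A$, the grid values of $W$ and the earlier bridges. The summands are therefore orthogonal. Each has second moment $O(N^{-2})$, because $\mathbb E\|x\|^4\le C$ and $\mathbb E(\Delta_iB)^4\le CN^{-2}$. The sum tends to zero in $L^2$. ∎

## Appendix C: The branch point survives averaging

We prove Lemma 3. We first show that $g$ changes by a definite amount when continued around $i\pi$. We then show that a gap in its spectrum would make this change exponentially small.

### C.1 Continuation around the branch point

Write $\theta=i(\pi-w)$, so that $1+e^\theta=1-e^{-iw}$. For $|w|\le1$ and $R\le c$,

$$|I_t(\theta)-1|\le3c\quad(t\le s),\qquad|1+e^\theta|\ge|w|/4 .$$

For small $c$, the functions $\log I_t$ with $t\le s$ are thus holomorphic on this disc. On the annulus $24c\le|w|\le1$, the ratio $I_1/(1+e^\theta)$ is within $1/2$ of one. There, $\log I_1$ equals $\log w$ plus a bounded single-valued holomorphic function.

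By Eqs. (18)–(20), $g$ continues from $|\arg w|<\pi/2$ to the region

$$\Sigma=\{25c\le|w|\le1/2,\ \ |\arg w|\le3\pi/2\}$$

of the Riemann surface of the logarithm, and $|g|\le C$ on $\Sigma$. One positive turn adds $(2\pi i/\kappa)J$ to $g$, where $J=J_2-J_1'$ and

$$J_1(\theta)=\mathbb E\big[\chi(R)e^{-\theta}I_1(\theta)\varphi(\theta-\mu)\big],\qquad J_2(\theta)=-\mathbb E\big[\chi'(R)R_he^{-\theta}I_1(\theta)\varphi(\theta-\mu)\big].$$

These functions are entire. They are bounded on compact sets, uniformly in $(\kappa,\nu)$.

### C.2 The jump is not small

For real $\theta\ge0$ and $R\le c$, we have $1\le e^{-\theta}I_1\le3$. Hence $J_1,J_2\ge0$ there, and $\int_0^\infty J_1\le3$.

Next we bound $J_1(0)$ from below. Put $W^\circ=W-W_sh$. For a constant $L$, consider the event

$$\|A\|\le\log2M,\qquad\max_{[0,s]}\sigma|W^\circ|\le1,\qquad\log\int_s^1e^{\sigma W^\circ}\in[L,L+1].$$

The three conditions are independent, and the probability of the event is bounded below uniformly in $\nu$. On the event, $|\mu-L|\le C$ with $C$ independent of $L$. For a large fixed $L$,

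$$R=\kappa\int_0^se^{B_t^\circ-\mu t/s}dt\le C/\mu\le c/2 .$$

Thus $J_1(0)\ge j_0$ for a uniform constant $j_0>0$.

Some $\theta_1\in[0,6/j_0]$ has $J_1(\theta_1)\le j_0/2$. Then $\int_0^{\theta_1}J\ge j_0/2$, and so

$$\max_{[0,\,6/j_0]}|J|\ge j_0^2/12 .$$

By Montel's theorem, every sequence of these functions $J$ has a locally uniformly convergent subsequence, and its limit is nonzero. By the identity theorem, on any fixed arc, $\sup|J|$ is bounded below uniformly in $(\kappa,\nu)$.

### C.3 A spectral gap would remove the jump

Put $\lambda_0=(1-\varepsilon)\Omega$, and suppose that $|\hat g|<e^{-(\pi+\varepsilon)\Omega}$ on $[\lambda_0,\Omega]$. Define

$$g_0(w)=\frac1{2\pi}\int_{-\infty}^{\lambda_0}\hat g(\lambda)e^{\lambda(\pi-w)}d\lambda,\qquad E(w)=(g-g_0)\,e^{\lambda_0w}.$$

By Eq. (21), $g_0$ is single-valued and holomorphic for $|w|\le1$, and

$$|g_0(w)|\le C\Omega e^{c\Omega}\max\big(1,e^{-\lambda_0\operatorname{Re}w}\big).$$

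Hence $|E|\le C\Omega e^{3c\Omega}$ on the part of $\Sigma$ where $\operatorname{Re}w\le2c$.

The rest of $\Sigma$ lies in $|\arg w|<\pi/2$, where Fourier inversion applies. Splitting the integral over $\lambda>\lambda_0$ at $\Omega$, we find

$$|E(w)|\le\Omega e^{-\varepsilon\Omega}+Ce^{c\Omega-\varepsilon\Omega\operatorname{Re}w}.$$

For large $\Omega$, the subharmonic function $v=\Omega^{-1}\log|E|$ is therefore at most $4c$ on $\Sigma$. On the arc $\{|w|=1/2,\ |\arg w|\le\pi/3\}$, it is at most $4c-\varepsilon/4$.

Let $\mathfrak h(w)$ be the harmonic measure of this arc in the full sector $\{0<|w|<1/2,\ |\arg w|<3\pi/2\}$. Separation of variables gives

$$\mathfrak h(w)=c_1|w|^{1/3}\cos(\arg w/3)+O(|w|),$$

with absolute constants and $c_1>0$. On the inner boundary of $\Sigma$, we have $\mathfrak h\le C_1c^{1/3}$, with $C_1$ absolute. The maximum principle yields

$$v\le4c-\frac\varepsilon4\big(\mathfrak h-C_1c^{1/3}\big)\quad\text{on }\Sigma .$$

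Because the exponent $1/3$ is less than one, we can choose a small $r_1=r_1(\varepsilon)$ with $\varepsilon\mathfrak h/4\ge3r_1$ on the curve $\{|w|=r_1,\ |\arg w|\le5\pi/4\}$. Now fix $c$ so small that

$$25c<r_1,\qquad 4c+\varepsilon C_1c^{1/3}/4\le r_1 .$$

On that curve $v\le-2r_1$, and so $|g-g_0|\le e^{-r_1\Omega}$.

The curve covers the arc $\{|w|=r_1,\ |\arg w-\pi|\le\pi/4\}$ twice. The function $g_0$ takes the same values on both passes, while those of $g$ differ by $(2\pi i/\kappa)J$. Thus $|J|\le Ce^{-r_1\Omega}$ on this fixed arc. For large $\Omega$, this contradicts Sect. C.2. ∎

## References

[1] I. Halperin and I. Feldshteyn, "Market Self-Learning of Signals, Impact and Optimal Trading: Invisible Hand Inference with Free Energy", arXiv:1805.06126 (2018).

[2] L. H. Summers, "Does the Stock Market Rationally Reflect Fundamental Values?", *Journal of Finance* 41 (1986).

[3] J. M. Poterba and L. H. Summers, "Mean Reversion in Stock Prices: Evidence and Implications", *Journal of Financial Economics* 22 (1988).

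[4] J. A. Capitán, A. Megías and C. Sardón, "Cotangent-Lift Inference of Stochastic Microbial Dynamics", arXiv:2611.14423 (2026).

[5] M. Delattre, "A Review on Asymptotic Inference in Stochastic Differential Equations with Mixed-Effects", arXiv:2009.07516 (2020).

[6] S. Bonhomme, "Functional Differencing", *Econometrica* 80 (2012).

[7] G. Dhaene and M. Weidner, "Approximate Functional Differencing", arXiv:2301.13736 (2023).

[8] G. Chamberlain, "Binary Response Models for Panel Data: Identification and Information", *Econometrica* 78 (2010).

[9] C. Butucea and C. Matias, "Minimax Estimation of the Noise Level and of the Deconvolution Density in a Semiparametric Convolution Model", *Bernoulli* 11 (2005).

[10] C. Butucea and M.-L. Taupin, "New M-Estimators in Semi-Parametric Regression with Errors in Variables", *Annales de l'IHP Probabilités et Statistiques* 44 (2008).

[11] A. K. H. Kim, "Minimax Bounds for Estimation of Normal Mixtures", *Bernoulli* 20 (2014).

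[12] S. Wager, "The Efficiency of Density Deconvolution", arXiv:1507.00832 (2015).

[13] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press (1997).
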